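# The communication cost of parallel iterative learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Communication; Gold-style learning; Inductive inference; Iterative learning; Memory limited learning; Parallelism

## Abstract

Case and Moelius describe parallel iterative learning ($n$-**ParIt**-learning) in two ways: by $n$ programs that pass conjectures forward, and by a monotonicity condition on input sequences. We show that the second description is stronger. Some class in 2-**ParIt** cannot be learned by any finite number of such programs under all schedules, even with polling.

We then measure the gap. Consider asynchronous pipelines in which each input element has its own process, each process passes information to the next through a register, and success is required under every schedule. Let $\ell$ be the binary length of the largest number seen so far. For every $n\ge2$, learning an $n$-**ParIt** class takes registers of $\ell$ bits in the worst case. Reproducing the conjectures of an $n$-**ParIt**-learner takes $(2^n-2)\ell$ bits in the worst case, when processes know their positions. Both bounds are tight up to additive constants, which may depend on the run.

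## 1. Introduction

In Gold's model [6], a learner reads an enumeration of a language and must converge to a grammar for it. An *iterative* learner [14,13] computes each conjecture from its previous conjecture and one new input element.

Case and Moelius [4] let the computations for different input elements overlap in time. Each element is given to $n$ constituents, which may consult the $n$ conjectures being computed for the preceding element. Finitely many of these computations may diverge. They prove that learning power increases strictly with $n$, and they give a scheme for starting and terminating the computations. They also propose two extensions: letting constituents *poll* for whichever result arrives first, and letting the number of constituents grow finitely often.

Their formal definition does not mention programs for individual updates. A learner $\mathbf M$ maps finite sequences to $n$-tuples, with $\bot$ marking a divergent component, and must satisfy

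$$\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)\ \Longrightarrow\ \mathbf M(\rho\tau)\sqsubseteq\mathbf M(\sigma\tau).\tag{1}$$

Here $p\sqsubseteq q$ means that $q$ agrees with $p$ wherever $p$ is defined. For ordinary iterative learning, a definition in this style is equivalent to one by update programs [3]. We ask how far that equivalence, and hence the implementation scheme, extends to the parallel setting.

### 1.1. The missing update rule

By (1), the current tuple $q$ and the next element $x$ determine the next tuple. If $q$ is everywhere defined, the next tuple can also be computed: search for $\sigma$ with $\mathbf M(\sigma)=q$, and run $\mathbf M$ on $\sigma x$.

For $q=(a,\bot)$ this search fails. A sequence that seems to have value $(a,\bot)$ may later acquire a second component, and the next candidate may do the same. We show that this difficulty can persist however the learner is redesigned. Information about the examples themselves then has to be passed forward.

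### 1.2. Measuring communication

To count this information, we replace the $n$ conjectures between consecutive input elements by a register holding an arbitrary binary string. We call the resulting device a *pipeline*. It has *load* at most $\kappa$ if its registers need at most $\kappa\ell+O(1)$ bits. Thus load counts forwarded examples, without prescribing how they are encoded.

Other ways of supplementing an iterative learner include bounded example memory [13,2], temporary memory [7], limited long-term memory [8] and memory states [1,10]. Recent work bounds memory for language generation [9,5]. In those models an update ends before the next begins. The cost studied here comes from having to continue while earlier updates are unresolved. We know of no earlier bounds on it, and [4] is the closest work.

Our lower bounds use an idea from [4, Theorem 17]: leave a computation unresolved until the opponent has committed itself. We combine it with the usual pigeonhole argument for one-way communication [11]. Our upper bounds use loop deletion, as in the pumping lemma, and the simulation of a learner on a rearranged text, as in Kinber and Stephan [8] and [4, Theorem 19].

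### 1.3. Summary of results

The table gives the least load that suffices for all $n$-**ParIt**-learners.

| | Learn the same languages | Reproduce the conjectures |
|---|:---:|:---:|
| $n=1$ | $0$ | $0$ |
| $n\ge2$ | $1$ | $2^n-2$ |

Theorem 6 gives the lower bounds, and Theorems 8 and 9 give the upper bounds. In particular, the scheme of [4] cannot learn every class in 2-**ParIt**, even with both proposed extensions (Corollary 7). The theorems of [4] concern the formal definition and are unaffected.

Section 2 fixes notation, Section 3 defines pipelines and proves the results, and Section 4 discusses their scope.

## 2. Notation and preliminaries

We follow [12] for computability theory. A *grammar* for $L\subseteq\mathbb N$ is an index of $L$ as a recursively enumerable set.

A *letter* is a natural number or the pause $\#$. In comparisons of size, $\#$ counts as $0$. A *word* is a finite sequence of letters, $\lambda$ is the empty word, and juxtaposition denotes concatenation. The *content* of a sequence is the set of numbers in it. A *text* for $L$ is an infinite sequence $f$ with content $L$, and $f[j]$ is its prefix of length $j$.

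Conjecture tuples have entries in $\mathbb N\cup\{?,\bot\}$. A tuple is *total* if no entry is $\bot$. We also write $\bot$ for $(\bot,\ldots,\bot)$.

**Definition 1** (Case and Moelius [4, Definition 8]). An $n$-**ParIt**-*learner* is a map $\mathbf M$ from words to $n$-tuples that satisfies (1) and each of whose components is partial computable, with $\bot$ denoting divergence. It *identifies* $L$ if, on each text $f$ for $L$, the sequence $\mathbf M(f[j])$ is eventually a constant tuple of grammars for $L$. The class of languages it identifies is $\mathcal L(\mathbf M)$. A class belongs to $n$-**ParIt** if it is contained in some such $\mathcal L(\mathbf M)$.

Let $V_t$ be the finite set of words of length at most $2t+2\cdot4^n$ whose letters are at most $t$.

**Lemma 2.** *Let $\mathbf M$ be an $n$-**ParIt**-learner. From $\rho$ and the tuple $p=\mathbf M(\rho)$, one can compute maps $m_0,m_1,\ldots$, with $m_t$ defined on $V_t$, such that:*

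- (S1) *$m_t(\lambda)=p$ and $m_t(v)\sqsubseteq m_{t+1}(v)$. For each $v$, $m_t(v)=\mathbf M(\rho v)$ for all large $t$.*
- (S2) *If $v\tau,v'\tau\in V_t$ and $m_t(v)\sqsubseteq m_t(v')$, then $m_t(v\tau)\sqsubseteq m_t(v'\tau)$.*

**Proof.** Run all components of $\mathbf M(\rho v)$, for $v\in V_t$, for more steps than were used for $m_{t-1}$. Continue until the results obtained so far satisfy (S2) and give $p$ at $\lambda$. This happens because the results are eventually exact, and the exact values satisfy (1). □ (Lemma 2)

For each total value $p$ of $\mathbf M$, let $\rho_p$ be the first word with value $p$ found by a fixed search. If $\bot$ is a value of $\mathbf M$, fix also a word $\rho_\bot$ with that value. This single word can be built into a program. We call these values *roots*. The maps obtained from $\rho_p$ and $p$ are the *snapshots* for the root $p$.

## 3. Results

We first define pipelines. We then prove both lower bounds by one construction, followed by the two upper bounds.

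**Definition 3.** A *pipeline* consists of a program and an initial binary string. On a text $f$, *stage* $j\ge1$ runs the program with inputs $j$ and the $j$th letter of $f$. There are *registers* $0,1,\ldots$, each holding a binary string. A step of stage $j$ is one of the following atomic actions:

- an internal computation step;
- reading register $j-1$;
- overwriting register $j$;
- *halting*, which overwrites register $j$ and emits an output.

A *phase* starts from a *checkpoint* $(h,u)$. Register $h$ holds $u$, later registers hold the empty string, and all stages $j>h$ start afresh. Their steps are interleaved arbitrarily. The phase ends at the first halt. If stage $j$ halts leaving $v$ in its register, the next checkpoint is $(j,v)$. A phase that never ends must be *fair*: each of its stages takes infinitely many steps.

A *run* is a maximal sequence of phases, starting from the checkpoint with $h=0$ and the initial string.

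Once the checkpoint $(j,v)$ is reached, the first $j$ input letters can be discarded.

**Definition 4.** Let $\mathbf P$ be a pipeline.

(a) $\mathbf P$ *learns* $\mathcal L$ if every run on a text for any $L\in\mathcal L$ has infinitely many phases, and its outputs converge to a grammar for $L$.

(b) $\mathbf P$ *implements* $\mathbf M$ if every run on a text $f$ for a language in $\mathcal L(\mathbf M)$ has infinitely many phases, and each stage $j$ that halts outputs $\mathbf M(f[j])$.

(c) Let $\ell_j$ be the greatest binary length of a number in $f[j]$, or $0$ if there is none. $\mathbf P$ has *load at most $\kappa$* on $\mathcal L$ if, for each run on a text $f$ for a language in $\mathcal L$, there is a constant $K$ such that, for all $j$, every string written to register $j$ has length at most $\kappa\ell_j+K$.

**Example 5** (Networks). The following covers the scheme of [4, Section 1.2] and its proposed extensions. A *network* works in rows. Row $j$ is a nonempty finite collection of computations, generated and run by a fixed program. Each computation may deliver one conjecture. The row has access to $j$, the $j$th input letter, and the size and delivered conjectures of row $j-1$. It may wait for these or poll them in any way. When a row is complete, earlier rows are terminated.

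The network *learns* $L$ if, in every fair execution on a text for $L$, infinitely many rows are completed and, from some row on, the size is constant and each position delivers only one fixed grammar for $L$.

A network yields a pipeline. Stage $j$ dovetails row $j$ and keeps its size and results in register $j$. When the row is complete, the stage halts and outputs the row's first conjecture.

**Theorem 6.** *Let $n\ge2$.*

(a) *There is an $n$-**ParIt**-learner $\mathbf M$ such that every pipeline learning $\mathcal L(\mathbf M)$ satisfies $(*)$ with $d=1$.*

(b) *There is an $n$-**ParIt**-learner $\mathbf M$ such that every pipeline implementing $\mathbf M$ satisfies $(*)$ with $d=2^n-2$.*

$(*)$ *There are a constant $K$ and a run on a text for a language in $\mathcal L(\mathbf M)$ such that $\ell_j\to\infty$ and, for infinitely many $j$, a string of length at least $d\ell_j-K$ is written to register $j$.*

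**Proof.** Let $d$ be as in the part being proved, and let $\mathbf P_0,\mathbf P_1,\ldots$ enumerate all pipelines. Against $\mathbf P_e$ we use the letters in $\Sigma_e=\{2^e(2k+1):k\in\mathbb N\}$. We fix $e$ and mostly omit it from the notation.

The construction has *rounds* $r=0,1,\ldots$, grouped into *blocks* $b=1,2,\ldots$. The rounds of block $b$ take successive *counters* $c=(c_1,\ldots,c_d)\in\{0,\ldots,2^b-1\}^d$ in lexicographic order. For $1\le i\le d$ and $a<2^b$, put

$$x(b,i,a)=2^e\bigl(2((d+1)(2^b+a)+i)+1\bigr),\qquad z_r=2^e\bigl(2(d+1)r+1\bigr).$$

These letters are distinct. We call the $x(b,i,a)$ the *letters of block $b$*. Their binary lengths are $b+O(1)$. A round $r$ with block $b$ and counter $c$ has the *test word*

$$w_r=x(b,1,c_1)\cdots x(b,d,c_d).$$

The construction enumerates a set $A$ and installs a sequence of automata. It may stop with a *collision* between rounds $s<r$.

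*The states.* Let $Q_0$ be a constant tuple consisting of a grammar for $A$. Choose distinct tuples $Q_1,\ldots,Q_d$ strictly between $\bot$ and $Q_0$, listed so that the number of defined entries never increases. Thus

$$Q_k\sqsubseteq Q_{k'}\ \Longrightarrow\ k\ge k'.\tag{2}$$

Let $T_k$ result from filling the undefined entries of $Q_k$ with a second grammar for $A$. The $T_k$ are distinct, and $T_0=Q_0$.

Let $E_s$ be a constant tuple consisting of a grammar for $A\cup\operatorname{content}(w_sz_s)$. Let $F$ be a further constant tuple. If a collision between $s<r$ occurs, its grammar enumerates $A\cup\operatorname{content}(w_rz_s)$ in part (a), and $\Sigma_e$ in part (b).

The procedure below never consults these grammars, so they are available by the s-m-n theorem. By padding, we make them all distinct, also across different $e$.

*The automata.* For round $r$, with block $b$ and counter $c$, the automaton $\mathcal A_r$ has states $\bot,Q_0,\ldots,Q_d,E_0,\ldots,E_r$. Its initial state is $Q_0$, and its transitions are as follows.

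1. The pause and the letters of blocks before $b$ fix every $Q_k$.
2. If $k<i-1$, then $x(b,i,a)$ sends $Q_k$ to $Q_0$. If $k\ge i-1$, it sends $Q_k$ to $Q_0$, $Q_i$ or $\bot$, according as $a<c_i$, $a=c_i$ or $a>c_i$.
3. The letter $z_r$ sends every $Q_k$ to $E_r$. For $s<r$, the letter $z_s$ sends $Q_k$ to $E_s$ if $k<d$.
4. The state $E_s$ is fixed by the pause, the letters of $w_sz_s$, and the letters of blocks before that of round $s$.
5. All other transitions lead to $\bot$.

In particular, $w_r$ leads from $Q_0$ through $Q_1,Q_2,\ldots$ to $Q_d$.

The *final automaton* $\mathcal A_r^*$ is obtained from $\mathcal A_r$ by three changes. Replace each $Q_k$ by $T_k$. Add the state $F$, which is fixed by $\Sigma_e\cup\{\#\}$ and sent to $\bot$ by other letters. Redirect to $F$ every transition that leads from a state other than $\bot$ to $\bot$ on a letter in $\Sigma_e$.

*The procedure.* We maintain a word $\rho$ with content $A$, and an initial part of a run of $\mathbf P_e$ on $\rho$ that ends at a checkpoint $(h,u)$, where $h=|\rho|$. Initially $\rho=\lambda$.

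Round $r$, in block $b$, begins by installing $\mathcal A_r$. Its *solo run* starts from $(h,u)$ and schedules only stages $h+1,\ldots,h+d$, in rotation, on the input $w_r$. If a stage before $h+d$ halts, the solo run continues in the next phase with the remaining stages. If stage $h+d$ halts, the solo run ends. A string *appears* if register $h+d$ holds it at some moment of the solo run, including the first or last moment. Search for either of the following events.

COND. ($\alpha$): A string of length at least $db$ appears.

Enumerate the letters of $w_r$ into $A$. Make round $r+1$ the first round of block $b+1$, and install $\mathcal A_{r+1}$ at once. Before starting its search, continue the run fairly on $\rho w_r\#^\omega$, from the moment at which the string appeared, until it reaches a checkpoint at a position at least $h+d$. Let $\rho$ be the input up to that checkpoint.

COND. ($\beta$): A string $v$ of length less than $db$ appears, and some phase from $(h+d,v)$ with remaining input $z_r\#^\omega$ ends.

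Record that phase and put $v_r=v$. If $v_r=v_s$ for an earlier round $s$ of this block, declare a collision, install $\mathcal A_r^*$, and stop. Otherwise go to round $r+1$ with the next counter.

There are $2^{db}$ counters and only $2^{db}-1$ strings of length less than $db$. Hence a next counter exists whenever one is needed.

Write $\mathcal A(\sigma)$ for the state that $\mathcal A$ reaches on $\sigma$.

**Claim 1.** *In each automaton, every letter acts monotonically with respect to $\sqsubseteq$. If $\mathcal A'$ is the next automaton installed after $\mathcal A$, then $\mathcal A(\sigma)\sqsubseteq\mathcal A'(\sigma)$ for all $\sigma$.*

**Proof of Claim.** The state $\bot$ is absorbing. All other states of $\mathcal A_r^*$ are total, so that automaton is monotone. In $\mathcal A_r$ it remains to consider $Q_k\sqsubset Q_{k'}$. By (2), $k'<k\le d$. Rule 1 fixes both states. Rule 2 either gives them the same image, or sends $Q_{k'}$ to $Q_0$, which lies above every possible image of $Q_k$. Under rule 3, $Q_{k'}$ goes to $E_s$, while $Q_k$ goes to $E_s$ or $\bot$. All other letters send both states to $\bot$.

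For the second assertion, run the two automata together. For $\mathcal A_r$ and $\mathcal A_r^*$, every reachable pair has the form $(\bot,\cdot)$, $(Q_k,T_k)$ or $(E_s,E_s)$.

Now consider $\mathcal A_r$ and $\mathcal A_{r+1}$. If the rounds share a block, let $m$ be the first position at which their counters differ. Otherwise let $m=1$. We show that the pairs

$$(\bot,\cdot),\qquad(E_s,E_s),\qquad(Q_k,Q_0),\qquad(Q_k,Q_k)\text{ with }k<m\tag{3}$$

are closed under every letter. This is immediate for the first two forms. Take a pair $(Q_k,Q_{k'})$ from (3). Then $k'\le k$ and $k'<m\le d$.

The letters of rule 1 for $\mathcal A_r$ fix the pair. A letter $z_s$ with $s\le r$ gives $(E_s,E_s)$ or $(\bot,E_s)$. Next consider $x(b,i,a)$, where $b$ is the block of round $r$. If round $r+1$ starts a new block, or if $k'<i-1$, the second state becomes $Q_0$ and the pair remains in (3). Otherwise $i-1\le k'\le k$, so $i\le m$. There are two cases.

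- If $i<m$, both states have the same image, which is $Q_0$, $Q_i$ or $\bot$.
- If $i=m$, the second state becomes $Q_0$ when $a\le c_m$, and the first becomes $\bot$ when $a>c_m$. Here $c$ is the counter of round $r$.

Every remaining letter sends the first state to $\bot$. □ (Claim 1)

Define $\mathbf M$ as follows. On words without numbers, its value is a new total tuple $S$. If the first number of $\sigma$ is $0$, its value is $\bot$. If the first number is in $\Sigma_e$, then $\mathbf M(\sigma)$ is the limit of $\mathcal A(\sigma)$ over the automata installed against $\mathbf P_e$.

**Claim 2.** *$\mathbf M$ is an $n$-**ParIt**-learner.*

**Proof of Claim.** By Claim 1, each limit is reached after finitely many installations. A component is computed by waiting until some automaton defines it.

To check (1) for given $\rho,\sigma,\tau$, choose for each $e$ an automaton late enough to have reached its limit on $\rho,\sigma,\rho\tau,\sigma\tau$. Join these automata at their common state $\bot$. Add the initial state $S$, which is fixed by $\#$, is sent to $\bot$ by $0$, and behaves on $\Sigma_e$ like the initial state for $e$. States from different automata, other than $\bot$, are incomparable. The joined automaton is therefore monotone, and it agrees with $\mathbf M$ on the four words. □ (Claim 2)

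From now on, assume that $\mathbf P_e$ learns $\mathcal L(\mathbf M)$ in part (a), or implements $\mathbf M$ in part (b).

**Claim 3.** *Every search and every wait in the procedure ends.*

**Proof of Claim.** Suppose the wait for a checkpoint after ($\alpha$) does not end. In the last installed automaton, all letters of $A\cup\{\#\}$ fix $Q_0$, so $\mathbf M$ identifies $A$. But we have a run on a text for $A$ with finitely many phases, a contradiction.

Suppose the search of round $r$ does not end. Let $L=A\cup\operatorname{content}(w_rz_r)$. On any text for $L$, the automaton $\mathcal A_r$ stays among the $Q_k$ until it reads $z_r$, and then stays at $E_r$. So $\mathbf M$ identifies $L$. We exhibit a run on $\rho w_rz_r\#^\omega$ with finitely many phases.

Only strings of length less than $db$ appear. If stage $h+d$ halts in the solo run, then the next phase never ends, since ($\beta$) fails. Otherwise the solo run has an infinite last phase, in which some string $v$ is in register $h+d$ at infinitely many moments. Insert steps of the later stages fairly, but only at those moments. These stages behave as in a phase from $(h+d,v)$, so none of them halts. In both cases we have a contradiction. □ (Claim 3)

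**Claim 4.** *There is no collision.*

**Proof of Claim.** Suppose rounds $s<r$ collide. Let the phase recorded in round $s$ end at the last letter of $z_s\#^k$, omitting any steps of later stages. Put

$$\sigma_s=\rho w_sz_s\#^k,\qquad\sigma_r=\rho w_rz_s\#^k.$$

Stop either solo run at a moment when register $h+d$ holds $v_s=v_r$, and then perform the steps of the recorded phase. This gives initial parts of runs on $\sigma_s$ and $\sigma_r$ that end with the same checkpoint and the same output. However, $\mathbf M(\sigma_s)=\mathcal A_s(\sigma_s)=E_s$ by Claim 1, whereas $\mathbf M(\sigma_r)=\mathcal A_r^*(\sigma_r)=F$.

In part (b), every text for $\Sigma_e$ contains $z_{r+1}$, and so drives $\mathcal A_r^*$ to $F$. Hence $\mathbf M$ identifies $\Sigma_e$. Both $\sigma_s$ and $\sigma_r$ extend to texts for $\Sigma_e$, and the common output is wrong for at least one of them.

In part (a), $w_s$ and $w_r$ are single letters. Consider the distinct languages $A\cup\{w_s,z_s\}$ and $A\cup\{w_r,z_s\}$. On a text for the first, $\mathcal A_r^*$ stays at $T_0$ until $z_s$ occurs, and then stays at $E_s$. On a text for the second, whichever of $w_r$ and $z_s$ occurs first leads to $T_1$ or $E_s$, respectively. The automaton stays there until the other letter sends it to $F$. So $\mathbf M$ identifies both languages. But the runs on $\sigma_s\#^\omega$ and $\sigma_r\#^\omega$ can be continued identically from their common checkpoint, so $\mathbf P_e$ does not learn both. □ (Claim 4)

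By Claims 3 and 4, every block ends with ($\alpha$). The words $\rho$ converge to a text for $A$, and the partial runs converge to a run on that text. Each letter of $A$ fixes $Q_0$ in all late automata, so $\mathbf M$ identifies $A$. In block $b$, a string of length at least $db$ is written to register $j=h+d$, and $\ell_j=b+O(1)$. This proves $(*)$. □ (Theorem 6)

**Corollary 7.** *Some class in 2-**ParIt** is not learned by any network in the sense of Example 5.*

**Proof of Corollary.** Suppose a network learns the class of Theorem 6(a) for $n=2$, and form its pipeline. From each finite phase of a run, delete the steps of stages beyond the one that halts. Since information travels only forward, what remains is an execution of the network. Hence the pipeline learns the class. Moreover, in each run on a text for a language in the class, the remaining steps write only finitely many different strings.

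For $d=1$, however, the long strings in the proof of Theorem 6 are written by the first stage of a phase. Those steps are never deleted, a contradiction. □ (Corollary 7)

The next two pipelines handle the first phase in the same way. Using a special marker, each stage appends its letter to the word it receives and forwards the result. It then runs $\mathbf M$ on that word and halts if the value is total. On a text for a language in $\mathcal L(\mathbf M)$, this phase ends, so it affects only the additive constant. We describe the later phases, each of which starts from a total root. All messages are encoded by nonempty strings.

**Theorem 8.** *For every $n\ge1$, every $n$-**ParIt**-learner $\mathbf M$ is implemented by a pipeline of load at most $2^n-2$ on $\mathcal L(\mathbf M)$.*

**Proof.** The stages forward the input with its apparent loops deleted. A *trail* consists of a root $p$, a number $\ell$, and a list

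$$(a_1,s_1),\ldots,(a_k,s_k).$$

Here the $a_i$ are letters, and the $s_i$ are distinct tuples that are neither total nor $\bot$. A trail with $k=\ell=0$ is *bare*. Checkpoints hold bare trails.

Using the snapshots for $p$, call entry $i$ *accurate at $t$* if $m_t(a_1\cdots a_i)$ is defined and equal to $s_i$.

Stage $j$, with letter $x$, does the following for $t=1,2,\ldots$. It reads register $j-1$. If this holds a trail, it raises $\ell$, if necessary, to the binary length of $x$, taking the length of $\#$ to be $0$. It proceeds for this $t$ only if $t\ge\max(j,2^\ell)$ and all entries are accurate at $t$. It then computes $s=m_t(a_1\cdots a_kx)$ and acts as follows.

1. If $s$ is total, it halts with output $s$ and the bare trail with root $s$.
2. If $s=\bot$, it writes the bare trail with root $\bot$, provided that $\bot$ is a value of $\mathbf M$. If it is not, the stage writes nothing.
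3. If $s=s_i$, it writes the trail cut off after entry $i$.
4. In all other cases it writes the trail extended by $(x,s)$.

In cases 3 and 4 it writes the updated $\ell$.

**Claim 1.** *Every tuple $s$ computed by stage $j$ satisfies $s\sqsubseteq\mathbf M(f[j])$.*

**Proof of Claim.** We prove this by induction on the steps of the run, together with an invariant. For each trail in register $j$, there is a factorization

$$f[j]=f[h]\,a_1w_1\cdots a_kw_k$$

such that $p\sqsubseteq\mathbf M(f[h])$ and $\ell$ is the greatest length of a letter of $f[j]$ after position $h$, or $0$ if there is none. Moreover, for each $i$ there is a time $u_i$ at which the first $i$ entries are accurate and

$$s_i\sqsubseteq m_{u_i}(a_1\cdots a_iw_i).\tag{4}$$

Suppose stage $j$ computes $s$ at time $t$ from a trail with such a factorization of $f[j-1]$. Every subsequence of $a_1w_1\cdots a_kw_kx$ lies in $V_t$. Put $y_i=a_{i+1}w_{i+1}\cdots a_kw_kx$. Put $t_{k+1}=t$ and $t_i=\max(t_{i+1},u_i)$. We show, for $i=k,\ldots,1$, that the first $i$ entries are accurate at $t_i$ and

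$$s\sqsubseteq m_{t_i}(a_1\cdots a_iw_iy_i).\tag{5}$$

The first $i$ entries are accurate at both $t_{i+1}$ and $u_i$, hence at the larger of these times. So (4) gives $m_{t_i}(a_1\cdots a_i)\sqsubseteq m_{t_i}(a_1\cdots a_iw_i)$. The preceding instance of (5), or the definition of $s$ when $i=k$, gives $s\sqsubseteq m_{t_i}(a_1\cdots a_iy_i)$. Now (S2) yields (5).

It follows, also when $k=0$, that $s\sqsubseteq\mathbf M(\rho_py_0)$. By (1), $\mathbf M(\rho_py_0)\sqsubseteq\mathbf M(f[j])$.

It remains to restore the invariant. In cases 1 and 2 take $h=j$. In case 3 replace $w_i$ by $w_iy_i$ and $u_i$ by $t_i$, and use (5). In case 4 take $w_{k+1}=\lambda$ and $u_{k+1}=t$. □ (Claim 1)

Outputs are total, so Claim 1 shows that they are correct. Now let $f$ be a text for a language in $\mathcal L(\mathbf M)$.

**Claim 2.** *Every phase on $f$ ends.*

**Proof of Claim.** Suppose a phase does not end. We show by induction on $j$, starting at its checkpoint, that register $j$ eventually holds a fixed trail which is accurate at all large times and satisfies $\mathbf M(\rho_pa_1\cdots a_k)=\mathbf M(f[j])$.

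This holds at the checkpoint. If it holds for $j-1$, then by fairness, (S1) and (1), stage $j$ computes $s=\mathbf M(f[j])$ for all large $t$. This tuple is not total, since the phase does not end. If it is $\bot$, then $\bot$ is a value of $\mathbf M$. So the stage eventually writes a fixed trail, which in each of cases 2–4 has the required properties.

Thus $\mathbf M(f[j])$ is not total for any $j$ beyond the checkpoint, a contradiction. □ (Claim 2)

Let $q$ be the limit of $\mathbf M$ on $f$. In all but finitely many phases, every root is $q$ or $\bot$. By Claim 1, every $s_i$ in those phases lies strictly between $\bot$ and $q$. Hence $k\le2^n-2$.

Encode a trail by a self-delimiting header followed by $k$ fields of exactly $\ell$ bits, one for each $a_i$. The header lists $p,s_1,\ldots,s_k$ and says which letters are pauses. If $k>0$, then $\ell$ can be recovered from the length of the string. If $k=0$, then $\ell=0$. Only finitely many headers occur in the run, and $\ell\le\ell_j$ in register $j$. This gives the stated load. □ (Theorem 8)

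A pipeline that only has to learn the same languages may feed $\mathbf M$ a different text. The next proof assigns a time to each letter and arranges the letters in order of their times. The pipeline never stores this arrangement. It forwards only the largest time, which can be described by one letter and a bounded number of bits.

**Theorem 9.** *For every $n\ge1$ and every $n$-**ParIt**-learner $\mathbf M$, some pipeline learns $\mathcal L(\mathbf M)$ with load at most $1$. Its stages do not use their positions.*

**Proof.** Fix a total root $p$. Write $\rho=\rho_p$, let $m_t$ be its snapshots, and let $D=\{Q:Q\sqsubseteq p\}$. Then $|D|=2^n$. Call a letter $x$ *quiet* if $\mathbf M(\rho x)\in D$. By (1), $\mathbf M(\rho v)\in D$ for every word $v$ of quiet letters.

*Held states.* Say that $Q$ is *held at $t$* if there is a *witness* $v\in V_t$ such that

$$m_t(v)=m_{t+1}(v)=Q$$

and $m_{t+1}(v')\in D$ for every prefix $v'$ of $v$. The state $p$ is always held. If two prefixes of a witness have the same values under both $m_t$ and $m_{t+1}$, then by (S2) the part between them can be deleted. So there is a witness of length less than $4^n$.

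For such a witness $v$, put $\delta_t(Q,\tau)=m_t(v\tau)$, where $\tau$ has length at most $t+1$ and letters at most $t$. By (S2), this does not depend on $v$. We use three facts.

- (H1) If $Q$ is held at $t$, $w\tau\in V_t$ and $Q\sqsubseteq m_t(w)$, then $\delta_t(Q,\tau)\sqsubseteq m_t(w\tau)$.
- (H2) If $Q$ is held at $t$ and $t+1$, and $x\le t$, then $\delta_t(Q,x)\sqsubseteq\delta_{t+1}(Q,x)$. If these values are equal and lie in $D$, their common value is held at $t$.
- (H3) If $v$ consists of quiet letters and $Q=\mathbf M(\rho v)$, then $Q$ is held at all large $t$. For each $\tau$, $\delta_t(Q,\tau)=\mathbf M(\rho v\tau)$ for all large $t$.

Fact (H1) is an instance of (S2), and (H3) follows from (S1) and (S2). For (H2), take a short witness $v$ at $t$. The two values are $m_t(vx)$ and $m_{t+1}(vx)$. If they are equal and lie in $D$, then $vx$ is a witness for that value.

Let $H[c,t]$ be the set of states held at every time from $c$ to $t$, and define $H[c,\infty)$ likewise. A time $c\ge x$ is *good for $x$* if, for every $Q\in H[c,\infty)$, the value $\delta_t(Q,x)$ is the same for all $t\ge c$. When $x$ is quiet, these values lie in $D$, by (H1) with $w=\lambda$. So (H2) gives:

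$$\text{if $x$ is quiet and $c$ is good for $x$, then $\delta_c(\cdot,x)$ maps $H[c,\infty)$ into itself.}\tag{6}$$

**Claim 1.** *There are sets $C(x)$ of times $\ge x$, decidable uniformly in $p$ and $x$, such that $|C(x)|\le(1+n2^n)^{2^n}$ and $C(x)$ contains a good time for $x$.*

**Proof of Claim.** Let $C(x)$ consist of the last terms of all sequences $x=c_0<c_1<\cdots<c_k$ with $k\le2^n$ such that, for each $i\ge1$, some $Q\in H[c_{i-1},c_i]$ satisfies

$$\delta_{c_i-1}(Q,x)\ne\delta_{c_i}(Q,x).$$

Membership is decidable from the snapshots. By (H2), each choice of $c_{i-1}$ and $Q$ allows at most $n$ values of $c_i$. This gives the bound on the size.

Start with $c_0=x$. If $c_i$ is not good, choose a state $Q\in H[c_i,\infty)$ that shows this. Let $c_{i+1}$ be the last time at which $\delta_t(Q,x)$ changes. No state is chosen twice, so a good time is reached within $2^n$ steps. □ (Claim 1)

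A time in $C(x)$ is *named* by $x$ together with its rank in $C(x)$. Given $p$, the time can be computed from its name. The time $0$ also has a special name.

Let $c_t(x)$ be the least $c\in C(x)$ with $c\le t$ such that, for all $Q\in H[c,t]$, the value $\delta_s(Q,x)$ is constant for $c\le s\le t$, if such a $c$ exists. Since $C(x)$ and $D$ are finite, for all large $t$ the time $c_t(x)$ is the least good member of $C(x)$. Denote that member by $c(x)$.

*Messages.* A message is a quadruple $(p,c^*,\Gamma,\tau)$. Here $c^*$ is a named time, $\Gamma$ is a set of partial maps from $D$ to $D$, and $\tau$ is a word. A checkpoint holds $(p,0,\emptyset,\lambda)$. Each message will satisfy the following invariant.

(I) The input from the checkpoint up to this register has the form $w\tau$. Each occurrence of a letter $x$ in $w$ can be assigned a time $c$, with $x\le c\le c^*$, so that $\Gamma$ is the set of the resulting maps $\delta_c(\cdot,x)$ restricted to $H[c,c^*]$.

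A stage with letter $x$ does the following for $t=1,2,\ldots$. It reads the preceding register, and proceeds only if it finds a message with $t\ge\max(x,c^*)$.

1. If $\tau\ne\lambda$ or $m_t(x)\notin D$, it appends $x$ to $\tau$.
2. Otherwise it computes $c=c_t(x)$, going on to the next $t$ if this is undefined. Let $c'=\max(c,c^*)$. It restricts each map in $\Gamma$ to the part of its domain in $H[c^*,c']$, and adds $\delta_c(\cdot,x)$ restricted to $H[c,c']$. If $c>c^*$, it replaces $c^*$ by $c$, named by means of $x$.

The added map takes values in $D$, by (H1). Both cases preserve (I).

The stage writes the new message and applies the following *halting test* to it. Let $\Gamma_t$ consist of the maps in $\Gamma$, further restricted to $H[c^*,t]$. Write $Q\to^*Q'$ if a possibly empty composition of maps in $\Gamma_t$ takes $Q$ to $Q'$. The test succeeds if both of the following hold.

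- (T1) Every map in $\Gamma_t$ sends its domain into itself.
- (T2) There are a total tuple $q$ and a word $\tau'=\tau\#^k$, with length and letters at most $t$, such that whenever $p\to^*Q$, some $Q'$ satisfies $Q\to^*Q'$ and $\delta_t(Q',\tau')=q$.

Under (T1), all these states are held at $t$, so the test is decidable. If it succeeds, the stage halts with the message $(q,0,\emptyset,\lambda)$ and outputs the first entry of $q$.

**Claim 2.** *If the test succeeds, then $q=\mathbf M(\rho\alpha)$ for some word $\alpha$ that contains every letter of $w\tau$ and has the same content as $w\tau$.*

**Proof of Claim.** For each distinct letter of $w$, choose one of the times assigned to it in (I). List these letters as $y_1,\ldots,y_m$, so that their times satisfy $c_1\le\cdots\le c_m$. Let $\gamma_i\in\Gamma_t$ be the corresponding maps. Their domains $H[c_i,t]$ increase with $i$ and contain $p$. So, by (T1), the states

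$$Q_0=p,\qquad Q_i=\gamma_i(Q_{i-1})$$

are all defined. The letters $y_1,\ldots,y_i$ are distinct and at most $c_i$, so $y_1\cdots y_i\in V_{c_i}$. Induction using (S1) and (H1) gives

$$Q_i\sqsubseteq m_{c_i}(y_1\cdots y_i).$$

Thus $Q_m\sqsubseteq m_t(y)$, where $y=y_1\cdots y_m$.

By (T2), a composition of fewer than $2^n$ maps takes $Q_m$ to some $Q'$ with $\delta_t(Q',\tau')=q$. Each of these maps comes from a letter $x$ of $w$. By (H2), its value at any $Q$ in its domain is $\sqsubseteq\delta_t(Q,x)$. Let $y'$ list these letters in order, and put $\alpha=yy'\tau'$. Its length is at most $2t+2+2^n$, so $\alpha\in V_t$. Repeated use of (H1) gives $Q'\sqsubseteq m_t(yy')$, and then $q\sqsubseteq m_t(\alpha)$. Since $q$ is total, $q=\mathbf M(\rho\alpha)$. □ (Claim 2)

Fix a run on a text for $L\in\mathcal L(\mathbf M)$. Let $\alpha_1$ be the input consumed in the first phase. For each later completed phase $i$, let $\alpha_i$ be the word given by Claim 2. By (1), the root after $i$ phases is $\mathbf M(\alpha_1\cdots\alpha_i)$. The word $\alpha_1\cdots\alpha_i$ has the same content as the input consumed so far.

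**Claim 3.** *Every phase ends.*

**Proof of Claim.** Suppose a phase with root $p$ and remaining input $g$ does not end. By fairness and induction along the pipeline, each register eventually holds a fixed message. In that message, $w$ is the longest prefix of quiet letters of the relevant input, and each letter $x$ of $w$ has the time $c(x)$.

So, at each stage and for large $t$, the set $\Gamma_t$ consists of the maps

$$\gamma_x=\delta_{c(x)}(\cdot,x)\ \text{ restricted to }H[c(x),\infty),$$

for the letters $x$ of $w$. By (6), condition (T1) then holds.

Let $U\subseteq D$ be the set of values $\mathbf M(\rho v)$, where $v$ consists of quiet letters occurring in $g$. For each $Q\in U$, fix such a word $v_Q$. Let $x$ be a quiet letter of $g$. If $Q\in U$ is in the domain of $\gamma_x$, then goodness and (H3) give

$$\gamma_x(Q)=\mathbf M(\rho v_Qx)\in U.\tag{7}$$

Hence, for large $t$, every $Q$ with $p\to^*Q$ lies in $U$.

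Suppose that $w'$ is a word of quiet letters, and $g'$ is an infinite sequence with $\operatorname{content}(w'g')=\operatorname{content}(g)$. We claim that every sufficiently long prefix $\eta$ of $g'$ satisfies

$$\mathbf M(\rho v_Q\eta)=\mathbf M(\rho\eta)\text{ for all }Q\in U,\text{ and this tuple is total.}\tag{8}$$

Indeed, let $\beta$ be the concatenation of the $\alpha_i$ from the completed phases. Then $\beta w'v_Qg'$ is a text for $L$, and $\mathbf M(\beta w')\sqsubseteq p$. By (1),

$$\mathbf M(\beta w'v_Q\eta)\sqsubseteq\mathbf M(\rho v_Q\eta)\sqsubseteq\mathbf M(\rho\eta).$$

The first tuple is total for long $\eta$, and $U$ is finite. This proves (8).

CASE [$g$ contains a letter that is not quiet]. Write $g=w'g'$, where $g'$ begins with the first such letter. Take a nonempty $\eta$ as in (8). The stage at the end of $w'\eta$ eventually has $\tau=\eta$. By (H3), it satisfies (T2) for large $t$, with $Q'=Q$ and $\tau'=\eta$.

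CASE [all letters of $g$ are quiet, and its content is finite]. Let $w'$ be a nonempty prefix of $g$ that contains all its numbers, and let $g'=\#^\omega$. By (8) and (H3), the stage at the end of $w'$ satisfies (T2) for large $t$, with $Q'=Q$ and $\tau'=\#^k$ for a suitable $k$.

CASE [all letters of $g$ are quiet, and its content is infinite]. By (H3), choose $t_0$ with $U\subseteq H[t_0,\infty)$. Let $w'$ list the numbers of $g$ below $t_0$, and let $g'$ list the others. Take $\eta$ as in (8). The tuple in (8) is total and lies in $D$, so it is $p$.

Each letter $x$ of $\eta$ has $c(x)\ge x\ge t_0$, so $\gamma_x$ is defined on all of $U$. Consider a stage by which all letters of $\eta$ have occurred. By (7), for large $t$ it has $Q\to^*p$ for every $Q\in U$. So (T2) holds with $Q'=q=p$ and $\tau'=\lambda$.

In each case some stage halts, a contradiction. □ (Claim 3)

The words $\alpha_i$ are nonempty, so $\alpha_1\alpha_2\cdots$ is a text for $L$. On it, $\mathbf M$ converges to a tuple $p$ of grammars for $L$. Hence the outputs of the pipeline converge to a grammar for $L$.

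For large $i$, the value of $\mathbf M$ remains $p$ throughout $\alpha_i$. By (1), every letter $x$ of such an $\alpha_i$ satisfies $\mathbf M(\rho_px)=p$. Every letter consumed in phase $i$ occurs in $\alpha_i$. So, from some phase on, the root is $p$ and all remaining input letters are quiet.

In those phases $\tau$ is always empty, and there are only finitely many possibilities for $\Gamma$. By Claim 1, the name of $c^*$ in register $j$ takes at most $\ell_j+O(1)$ bits, if its letter is written last. The earlier phases write only finitely many strings. So the load is at most $1$. □ (Theorem 9)

## 4. Conclusion

From two constituents onward, the monotonicity condition defining $n$-**ParIt** admits classes that cannot be learned, under all schedules, by passing conjectures alone. In pipelines, one forwarded example is enough to learn any of these classes, and no encoding saves more than a constant number of bits in the worst case. Reproducing a particular learner can require $2^n-2$ examples, one for each nonempty proper subset of its constituents.

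The lower bounds concern information passed between stages. They do not restrict a central process that can inspect every input received since the last total conjecture. They are therefore consistent with the observation in [4] that each input can eventually be discarded.

The upper bounds place no limit on the time or private memory of a stage. The proof of Theorem 9 also uses the restart at each checkpoint, which makes the rearranged segments form a single text. We do not know whether load $1$ suffices without restarts.
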